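# The Number of Limits Needed to Discover Average Optimal Solutions in Deterministic Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study nonstationary deterministic dynamic programs with finitely many states and decisions per period, bounded rational costs, and the limsup average-cost criterion. Schochetman and Smith showed that, when the reachability time and the number of decisions are bounded, a computable sequence of finite horizon solutions converges to an average optimal solution. We determine how far such a result can be extended by any method. For every $\rho>0$ we construct a computable problem with at most two states per period, costs in $\{-1,0,1\}$, and reachability time at most $\rho K$ at time $K$. It has average optimal solutions, but none is the limit of a computable sequence. Linear growth is the threshold, since under $o(K)$ reachability optimal decisions can be computed outright. For problems with boundedly many states, exactly two iterated limits of finite horizon computations are needed in the worst case if reachability times are finite, and exactly three if no reachability is assumed. Without a bound on the states, no finite number of limits suffices, even under linear reachability. We also characterize the oracles that solve all computable problems with boundedly many states.

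## 1. Introduction

A nonstationary infinite horizon problem has infinitely many data, and a computation reads only finitely many of them. The usual remedy is to solve longer and longer truncations, and to select their solutions so that each decision eventually settles at an optimal value. This is *policy convergence*. Under discounting it has an extensive theory (Bean and Smith [1984], Bès and Sethi [1988], Ryan, Bean, and Smith [1992]).

For the average-cost criterion, Schochetman and Smith [1998] obtained policy convergence through *efficient* solutions, those that reach each of their states as cheaply as possible. Under their Bounded Reachability Property, efficient solutions are average optimal. With boundedly many decisions, the lexicographically least finite horizon efficient solutions converge to one of them. Later work weakened the reachability hypothesis (Schochetman and Smith [2005]) and treated Markov decision processes (Wachs, Schochetman, and Smith [2011]). These results give sufficient conditions for one method to work. The negative results known to us concern whether one can *certify* that a decision has settled (see Lortz, Dolinskaya, Ghate, and Smith [2015]). They leave open whether, once efficiency fails, some other selection would still converge to an average optimal solution.

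In this paper, we show that no selection need do so. Our main example is a single computable problem with two states per period, whose reachability time is an arbitrarily small fraction of the elapsed time. It has average optimal solutions, but no algorithm converges to one, and a randomized algorithm does so with probability zero. In particular, efficiency cannot be replaced by any other computable short-run test.

We then find out how much more than one limit is required. The following table gives the least number of iterated limits of finite horizon computations that solves every problem in a class. Here $R(K)$ is the reachability time at time $K$.

| Reachability | Boundedly many states | Finitely many states per period, optimum assumed to exist |
|---|---|---|
| $R(K)=o(K)$ | 0 | 0 |
| $R(K)=O(K)$, or merely finite | 2 | no finite number |
| no assumption | 3 | no finite number |

The upper bounds are attained by algorithms. The lower bounds hold even if the finite horizon rules are not computable. The first row and the last column follow from standard arguments. The main contribution is the example, together with the matching upper bounds for boundedly many states.

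Counting limits is the idea of the Solvability Complexity Index (Hansen [2011], Ben-Artzi, Hansen, Nevanlinna, and Seidel [2015]). Our characterization of oracles resembles, one jump higher, the result of Jockusch and Stephan [1993] on cohesive sets. The tree in Lemma 5.1 comes from the known equivalence between finding cluster points and the jump of Weak König's Lemma (Brattka, Gherardi, and Marcone [2012]). The new step in the example is to store a branch of that tree in the running average of a two-state problem, although a running average forgets its past. Computability in ergodic optimization, a stationary relative of our problem, is studied by Gayral and Hoyrup [2026].

In section 2, we state the model and the facts we use from computability theory. Section 3 treats sublinear reachability. In section 4, we prove the upper bounds, and in section 5, we construct the main example. Section 6 completes the table. In section 7, we apply the results to equipment replacement.

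## 2. Problem Formulation

We use the model of Schochetman and Smith [1998], with rational costs. A problem $P$ has finite state sets $S_0=\{s_0\},S_1,S_2,\dots$. In period $j$ and state $s\in S_{j-1}$, a decision $y$ is chosen from a finite non-empty set $Y_j(s)\subset\mathbb N=\{0,1,\dots\}$. It leads to the state $f_j(s,y)\in S_j$ and costs $c_j(s,y)\in\mathbb Q$. Every state is attainable from $s_0$, and $|c_j|\le B$ for some constant $B$.

Let $X$ be the set of feasible infinite decision sequences, or *strategies*. For a feasible sequence $x$ of at least $N$ decisions, let $s_N(x)$ be its state after $N$ periods and $C_N(x)$ its total cost over those periods. Put
$$A_N(x)=\frac{C_N(x)}N,\qquad A(x)=\limsup_N A_N(x),\qquad A^*=\inf_{x\in X}A(x).$$
The set of average optimal solutions is $X^*=\{x\in X:A(x)=A^*\}$.

The *width* of $P$ is $\sup_j|S_j|$. The *reachability time* $R(K)$ is the least $R\ge0$ such that every state of $S_{K+R}$ can be reached from every state of $S_K$, with $R(K)=\infty$ if there is none.

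If all of $S_L$ can be reached from a state, then so can all later states. It follows that the Bounded Reachability Property is equivalent to $R:=\sup_KR(K)<\infty$. If in addition there are at most $m+1$ decisions per state, the width is at most $(m+1)^R$. Thus the policy convergence theorem of Schochetman and Smith concerns problems of bounded width.

A *rule* reads the data period by period, stops after finitely many periods, and returns a natural number. When it stops and what it returns depend only on what it has read.

**Definition 2.1.** A *$k$-limit scheme* for a class of problems is a family of rules $x_j^{n_1,\dots,n_k}$ such that, for every $P$ in the class, all the successive limits in
$$x_j(P)=\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}x_j^{n_1,\dots,n_k}(P),\qquad j=1,2,\dots,$$
exist, and $x(P)\in X^*$. The scheme is *effective* if one program evaluates all its rules.

A 0-limit scheme fixes each decision after a finite forecast. A 1-limit scheme is policy convergence. A $k$-limit scheme trivially yields a $(k+1)$-limit scheme. The schemes we construct are not told $B$ or the width.

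We code the data of $P$ as a sequence $D$ of integers, one per period. The problem is *computable* if $D$ is. For an oracle $G$, let $G'$ be the halting problem for programs with oracle $G$, and let $G^{(k)}$ be the $k$th iterate of this operation. Let $\varphi_m^G$ be the partial function computed by program $m$ with oracle $G$. We write $E\gg G$ ("$E$ has PA degree over $G$") if $E$ computes some $z\in\{0,1\}^{\mathbb N}$ such that
$$z(m)\ne\varphi_m^G(m)\quad\text{whenever }\varphi_m^G(m)\text{ is defined.}\tag{1}$$

We use the following standard facts (see Soare [2016]).

**(F1)** (Shoenfield, Post.) A sequence is $G'$-computable if and only if it is the componentwise limit of a $G$-computable sequence of sequences, and programs can be translated effectively in both directions. A set can be enumerated with oracle $G'$ if and only if it is defined by a condition $\exists a\,\forall b\,Q$ with $Q$ decidable from $G$. The oracle $G''$ decides all such conditions and their negations.

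**(F2)** We have $G'\gg G$, but never $G\gg G$. If $E\gg G$, then $E$ computes $G$. It also computes an infinite branch of every infinite, finitely branching tree whose successor lists are $G$-computable. The oracle $G'$ computes such a branch uniformly.

**Lemma 2.2.** *(a) If one program computes an element of $X^*$ from $D^{(k)}$ for every problem in a class, then the class has an effective $k$-limit scheme.*

*(b) For every $k$-limit scheme there is an oracle $Z$ such that $x(P)$ is $Z^{(k)}$-computable for each $Z$-computable $P$ in the class.*

*Proof.* For (a), apply (F1) $k$ times. For (b), note that a rule is described by a table indexed by the countable set of finite data strings. Let $Z$ code all the tables, and apply (F1) $k$ times. □

## 3. Sublinear Reachability

We first record what the familiar device of concatenating finite horizon optima gives. The resulting strategy need not be efficient.

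**Proposition 3.1.** *The class of problems with $R(K)=o(K)$ has an effective 0-limit scheme.*

*Proof.* If $R(K)$ is finite, then so are all earlier reachability times. Hence every $R(K)$ is finite and can be found by search. Put $K_0=1$ and $K_{i+1}=K_i+\ell_i$, where
$$\ell_i=R(K_i)+\Big\lceil\sqrt{K_i\,(R(K_i)+1)}\,\Big\rceil .$$
Then $\ell_i=o(K_i)$ and $R(K_i)=o(\ell_i)$.

Choose any feasible first decision. At time $K_i$, find a cheapest path from $S_{K_i}$ to $S_{K_{i+1}}$, with both endpoints free. Join it at time $K_i+R(K_i)$ and follow it to its end. The resulting strategy $x$ satisfies, for all $y\in X$ and $K_i\le N<K_{i+1}$,
$$C_N(x)-C_N(y)\le 2B\Big(1+\sum_{l<i}R(K_l)+\ell_i\Big)=o(N).$$
Hence $x\in X^*$. □

## 4. Existence and Discovery under Bounded Width

Throughout this section $P$ has bounded width. No reachability is assumed unless stated. We assemble an optimal strategy from pieces of different finite strategies, joined where their states agree and their average costs nearly agree.

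By König's lemma, $A^*<t$ if and only if there are $K$ and a rational $t'<t$ with the following property: for every $L\ge K$, some feasible $L$-period sequence has $A_N\le t'$ for $K\le N\le L$. By (F1), $D'$ enumerates the rationals above $A^*$. Taking running minima, it computes rationals
$$t_0\ge t_1\ge\cdots,\qquad t_n>A^*,\qquad t_n\to A^*.$$

The *$n$-cell* of a feasible sequence $y$ at time $N$ is the pair $(s_N(y),\lfloor 2^nA_N(y)\rfloor)$. It determines the $m$-cell for every $m\le n$. For fixed $n$, the number of $n$-cells is bounded independently of $N$.

A *chain* is a sequence $w=(w^0,w^1,\dots)$ in which $w^j$ is a feasible sequence of $2^{j+1}$ decisions. The entries need not extend one another. Write $\operatorname{in}_n(w,j)$ and $\operatorname{out}_n(w,j)$ for the $n$-cells of $w^j$ at times $2^j$ and $2^{j+1}$.

**Definition 4.1.** A chain $w$ is *$(n,t)$-good at $j$* if
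$$\max_{2^j\le N\le 2^{j+1}}A_N(w^j)\le t\qquad\text{and}\qquad \operatorname{out}_n(w,j)=\operatorname{in}_n(w,j+1).$$
It is an *$n$-chain* if it is $(n,t_n)$-good at all large $j$. Two chains $v,w$ *$n$-meet at $j$* if $\operatorname{in}_n(v,j)=\operatorname{in}_n(w,j)$.

Every $(n+1)$-chain is an $n$-chain. Also $n$-chains exist: take the initial segments of a strategy $x$ with $A(x)<t_n$.

A strategy $x$ *follows* $w$ if, for all large $j$, it has the same state as $w^j$ at time $2^j$ and the same decisions in periods $2^j+1,\dots,2^{j+1}$. If the states of $w^j$ and $w^{j+1}$ at time $2^{j+1}$ agree for all $j\ge J$, then such an $x$ can be computed from $w$ and $J$. It consists of $w^J$ followed by the second halves of $w^{J+1},w^{J+2},\dots$.

**Lemma 4.2.** *If $x$ follows an $n$-chain $w$, then $A(x)\le t_n+2^{1-n}$.*

*Proof.* Let $\delta_j=|A_{2^j}(x)-A_{2^j}(w^j)|$. For large $j$, the difference $C_N(x)-C_N(w^j)$ is constant on $2^j\le N\le2^{j+1}$. Hence $A_N(x)\le t_n+\delta_j$ on that range, and $\delta_{j+1}\le\delta_j/2+2^{-n}$. So $\limsup_j\delta_j\le2^{1-n}$. □

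It therefore suffices to find one chain that is an $n$-chain for all $n$. The next lemma is a form of the classical fact that isolated branches are computable. The same mechanism underlies the stopping rule of Schochetman and Smith [1998].

**Lemma 4.3.** *Let a layered directed graph have layers of bounded size, with vertex and arc lists computable from $D$. If it has an infinite path from its first layer, then it has a $D$-computable one.*

*Proof.* Keep only the vertices reachable from the first layer. Give each of them, outside that layer, its least reachable predecessor as parent. The resulting forest has an infinite branch by König's lemma. It has only finitely many, since distinct branches are eventually disjoint. So some vertex $a$ lies on exactly one infinite branch.

For each layer $j$ after that of $a$, König's lemma gives a later layer in which all descendants of $a$ have the same ancestor in layer $j$. Searching for such a layer computes the branch. □

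**Lemma 4.4.** *From $D''$ and $n$ one can uniformly compute a finite non-empty list $\mathcal F_n$ of $D$-computable $n$-chains such that every $n$-chain $n$-meets some member of $\mathcal F_n$ infinitely often. Each member is given by a program and an index from which on it is $(n,t_n)$-good.*

*Proof.* For $k\ge1$ and $J\ge0$, consider the statement

> $M(k,J)$: there are $k$ chains, each $(n,t_n)$-good at all $j\ge J$, no two of which $n$-meet at any $j\ge J$.

Form a graph whose layer $j\ge J$ consists of the $k$-tuples of distinct $n$-cells occurring at time $2^j$. Join $(a_1,\dots,a_k)$ in layer $j$ to $(b_1,\dots,b_k)$ in layer $j+1$ if each $i$ has a witness. A witness is a feasible sequence of $2^{j+1}$ decisions with cells $a_i,b_i$ at times $2^j,2^{j+1}$, and with $A_N\le t_n$ for $2^j\le N\le 2^{j+1}$.

This graph is $D$-computable and has layers of bounded size. The statement $M(k,J)$ holds exactly when it has an infinite path from layer $J$, or equivalently paths of every finite length from that layer.

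By (F1), $D''$ decides $M(k,J)$ and $\exists J\,M(k,J)$. The latter is monotone in $k$, true for $k=1$, and false for large $k$. So $D''$ finds the largest $k$ for which it holds, and a corresponding $J$. By Lemma 4.3, taking least witnesses, the $k$ chains can be chosen $D$-computable.

The assertion that $k$ given programs are total and compute such chains has the form $\forall\exists$ over $D$. Hence $D''$ finds such programs by search. Let $\mathcal F_n$ be the resulting list. An $n$-chain that met each member only finitely often would contradict the maximality of $k$. □

A *plan* is a sequence $v_0,v_1,\dots$ such that $v_n\in\mathcal F_n$ and $v_{n+1}$ $n$-meets $v_n$ infinitely often. We describe it by the triples $(t_n,\pi_n,J_n)$, where $\pi_n$ is the program for $v_n$ and $v_n$ is $(n,t_n)$-good from $J_n$ on.

The finite sequences satisfying these conditions form a finitely branching tree. Its successor lists are $D''$-computable, because meeting infinitely often is a $\forall\exists$ condition. The tree is infinite: every member of $\mathcal F_{n+1}$ is an $n$-chain, so by Lemma 4.4 it can be traced back through $\mathcal F_n,\dots,\mathcal F_0$. By (F2), every oracle of PA degree over $D''$ computes a plan, and $D'''$ does so uniformly.

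The next lemma saves one limit. It shows that a plan can be carried out while it is still being guessed.

**Lemma 4.5.** *Suppose that $E$ computes $D$ and $E'$ computes a plan. Then $E$ computes, uniformly in the programs for these two tasks, a chain that is an $n$-chain for every $n$.*

*Proof.* By (F1), $E$ computes guesses $(t_{n,\ell},\pi_{n,\ell},J_{n,\ell})$ which, for each $n$, are correct at all large stages $\ell$. Replacing $t_{n,\ell}$ by $\min_{m\le n}t_{m,\ell}$, we may assume that it is nonincreasing in $n$. When running a guessed program, we ignore outputs that are not feasible sequences of the right length.

We construct uniformly $E$-computable chains $w_0,w_1,\dots$ such that
$$w_n^j=v_n^j\quad\text{for all large }j.\tag{2}$$
To define $w_0^j$, search for $\ell\ge j$ such that $\pi_{0,\ell}$ produces entry $j$ within $\ell$ steps, and take that entry. The search ends, and (2) holds for $n=0$.

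Given $w_n$, put $w_{n+1}^j=w_n^j$ for $j\le n$. Suppose the entries before index $a>n$ have been defined. At stages $\ell=a,a+1,\dots$, let $v$ be the partial chain whose entries $\pi_{n+1,\ell}$ produces within $\ell$ steps. Stop at the first stage at which one of the following applies, preferring the first.

- *Copy.* Either $a<J_{n+1,\ell}$, or $v^a$ is defined and $v$ does not $n$-meet $w_n$ at $a$. Put $w_{n+1}^a=w_n^a$, and continue from $a+1$.
- *Paste.* For some $b$ with $a<b\le\ell$, the entries $v^a,\dots,v^b$ are defined, $v$ is $(n+1,t_{n+1,\ell})$-good at $a,\dots,b-1$, and
$$\operatorname{in}_n(v,a)=\operatorname{in}_n(w_n,a),\qquad \operatorname{out}_n(v,b-1)=\operatorname{out}_n(w_n,b-1).\tag{3}$$
For the least such $b$, put $w_{n+1}^j=v^j$ for $a\le j<b$, and continue from $b$.

*Each search ends.* The guess is eventually correct. If Copy never applies, then $a\ge J_{n+1}$ and $v_{n+1}$ $n$-meets $w_n$ at $a$. Choose a large $b$ at which $v_{n+1}$ $n$-meets $v_n$. Both are $n$-chains, so by (2) the second equation of (3) holds for $v=v_{n+1}$. Thus Paste eventually applies.

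*Property (2) holds for $n+1$.* Let $a\ge\max(J_n,J_{n+1})$ be so large that the guesses for level $n+1$ are correct from stage $a$ on, and $w_n$ agrees with $v_n$ from index $a$ on. From there, Copy applies only where $v_{n+1}$ and $v_n$ do not $n$-meet, and it advances by one index. So a Paste eventually occurs. By (3), it ends at another meeting. From then on only Paste occurs, always with entries of $v_{n+1}$.

*Wrong guesses do no harm at lower levels.* Fix $m$. Choose $J$ such that $w_m$ is $(m,t_m)$-good at all $j\ge J$, and $t_{m,\ell}=t_m$ for all $\ell\ge J$. We claim that every $w_n$ with $n\ge m$ is $(m,t_m)$-good at all $j\ge J$.

Consider the passage from $w_n$ to $w_{n+1}$. Consecutive entries inside a pasted piece have matching $(n+1)$-cells, and hence matching $m$-cells. At every other junction, the two $n$-cells involved are unchanged, by (3). A pasted entry of index $j\ge J$ was accepted at a stage $\ell\ge b>J$. Its averages on $2^j\le N\le2^{j+1}$ are therefore at most $t_{n+1,\ell}\le t_{m,\ell}=t_m$. This proves the claim by induction.

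Finally, put $w^j=w_j^j$. This chain is $E$-computable, and $w^j=w_n^j$ for all $n\ge j$. By the claim, $w$ is an $m$-chain for every $m$. □

**Theorem 4.6.** *(a) Every problem of bounded width has an average optimal solution. If $E$ computes $D$ and $E'\gg D''$, then $E$ computes one.*

*(b) The class of problems of bounded width with all $R(K)$ finite has an effective 2-limit scheme.*

*(c) The class of all problems of bounded width has an effective 3-limit scheme.*

*Proof.* For (a), $E'$ computes a plan, so $E$ computes the chain $w$ of Lemma 4.5. Hence $E$ computes a strategy that follows $w$, and this strategy is optimal by Lemma 4.2. The oracle $E=D''$ always qualifies, and it computes $w$ by a program independent of $P$.

For (b), start with the first decision of $w^0$. At time $2^j$, if the current state is that of $w^j$, use the decisions of $w^j$ until time $2^{j+1}$. Otherwise, find $i>j$ with $2^i\ge2^j+R(2^j)$, and steer to the state of $w^i$ at time $2^i$. The states of consecutive entries of $w$ eventually match, so steering occurs only finitely often. Thus $D''$ uniformly computes a strategy that follows $w$. Apply Lemma 2.2(a).

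For (c), $D'''$ finds an index from which on the states of consecutive entries of $w$ match. So it uniformly computes a strategy that follows $w$. Apply Lemma 2.2(a) again. □

**Remark 4.7.** By Lemmas 4.2 and 4.4, a computable problem of bounded width has, for each $\varepsilon>0$, a computable strategy with $A(x)\le A^*+\varepsilon$. The obstruction in the next section concerns exact optimality.

## 5. Failure of Policy Convergence with Two States

The example is a sequence of investment opportunities of geometrically growing size. Each requires an outlay, which is then repaid with a profit. To keep the limsup average cost nonpositive, one must finance the outlays, asymptotically, from earlier profits. We choose the outlays so that any sustainable pattern of investment spells out a branch of a prescribed tree.

Fix an oracle $Z$ and a rational $\rho>0$. For a computable example, take $Z=\emptyset$. In this section, a *tree* is a non-empty set of binary words closed under taking prefixes.

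**Lemma 5.1.** *There are uniformly $Z$-computable trees $T_0,T_1,\dots$ such that*
$$T=\{\sigma:\sigma\in T_t\text{ for all large }t\}$$
*is infinite, and every infinite branch $z$ of $T$ satisfies (1) with $G=Z''$.*

*Proof.* Using $Z'$, run program $m$ on input $m$ for $n$ steps, with the part of $Z''$ enumerated in $n$ steps as its oracle. Let $\tau_n(m)=1$ if it returns $0$, and $\tau_n(m)=0$ otherwise. Let $T$ consist of all prefixes of the words $\tau_n(0)\cdots\tau_n(n-1)$. This tree is infinite.

If $z$ is a branch, then for each $m$ we have $z(m)=\tau_n(m)$ for arbitrarily large $n$. If $\varphi_m^{Z''}(m)$ is defined, it differs from $\tau_n(m)$ for all large $n$. So $z$ satisfies (1).

By (F1), there is a $Z$-decidable $Q$ such that $\sigma\in T$ if and only if $\exists a\,\forall b\,Q(\sigma,a,b)$. Let $a_t(\sigma)$ be the least $a\le t$ with $Q(\sigma,a,b)$ for all $b\le t$, or $t+1$ if there is none. This is nondecreasing in $t$, and is eventually constant exactly when $\sigma\in T$. Let $T_t$ consist of the words all of whose non-empty prefixes $\sigma$ satisfy $a_{t+1}(\sigma)=a_t(\sigma)$. □

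**Labels.** List the binary words in order of length as $\omega_0,\omega_1,\dots$, with $\omega_0$ the empty word. Round $k\ge1$ receives the label $q_k=\omega_i$, where $2^i$ is the largest power of $2$ dividing $k$. Put $p_n=2^{\,2^{n+1}-1}$. The words of length at most $n$ are the $\omega_i$ with $2^i\le p_n/2$. Therefore:

- **(L1)** Each word of length at most $n$ labels at least one of any $p_n$ consecutive rounds.
- **(L2)** If $|q_k|>n$, then $p_n$ divides $k$.
- **(L3)** If $|\omega_i|\le n$, then $\omega_i$ labels every round $k\equiv-2^i\pmod{p_n}$. These rounds come at least $p_n/2$ after the preceding multiple of $p_n$.

**Outlays.** From now on, $\le$ between words denotes the lexicographic order, in which a word precedes its extensions. Put
$$r=1+\rho,\qquad\lambda=1/r,\qquad g_n=\lambda^{p_n},\qquad U_k(\sigma)=\sum_{1\le i<k}\lambda^{k-i}\,\mathbf 1[q_i\le\sigma].$$
Let $d_k$ be the length of the longest prefix of $q_k$ that lies in $T_{\lfloor\log_2k\rfloor}$. The normalized outlay of round $k$ is
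$$h_k=U_k(q_k)+g_{d_k+1}.$$
Note that $0<h_k\le H:=1/(1-\lambda)$.

**The problem $P_\rho^Z$.** Put
$$\kappa=\frac{\rho}{4H+2},\qquad N_k=\lfloor r^k/\kappa\rfloor,\qquad\alpha_k=\lfloor r^kh_k\rfloor,\qquad\beta_k=\lfloor r^k\rfloor .$$
Up to time $N_1$ there is one state, one decision, and no cost. Round $k$ consists of periods $N_k+1,\dots,N_{k+1}$. Its length exceeds $(4H+2)r^k-1$, which is at least $2\alpha_k+\beta_k$.

In the first period of round $k$ we choose $u_k\in\{0,1\}$, except that $u_k=1$ is compulsory for odd $k$. There are no other choices.

- If $u_k=0$, every period of the round costs $0$.
- If $u_k=1$, the first $\alpha_k$ periods cost $1$ each, the next $\alpha_k+\beta_k$ cost $-1$ each, and the rest cost $0$.

The state inside the round is $u_k$, and at time $N_{k+1}$ the states merge into one. This problem is $Z$-computable and has width two. If $N_k<K<N_{k+1}$, then $K>r^k/\kappa$, so $R(K)\le N_{k+1}-K\le\rho K$. At all other times $R(K)=0$.

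We identify a strategy with its sequence $u$. Define its normalized savings and its asymptotic shortfall by
$$e_k=\sum_{1\le i<k}\lambda^{k-i}u_i,\qquad \Phi(u)=\limsup_k\,(u_kh_k-e_k).$$
The largest value of $C_N(u)$ on $N_k\le N\le N_{k+1}$ is
$$u_k\alpha_k-\sum_{i<k}u_i\beta_i=r^k(u_kh_k-e_k)+O(k).$$
On this range, $r^k/\kappa-1<N\le r^{k+1}/\kappa$. Writing $a^+=\max(a,0)$, we obtain
$$\frac\kappa r\,\Phi(u)^+\le A(u)^+\le\kappa\,\Phi(u)^+.\tag{4}$$

**Lemma 5.2.** *We have $A^*\le0$.*

*Proof.* By (L1), if $\sigma<\nu\le\tau$, then
$$U_k(\tau)-U_k(\sigma)\ge g_{|\nu|}-\lambda^k .\tag{5}$$
Indeed, if $k>p_{|\nu|}$, one of the preceding $p_{|\nu|}$ rounds has label $\nu$. Otherwise the right side is nonpositive.

Fix $\tau\in T$ and let $u_k=\mathbf 1[q_k\le\tau]$. This is feasible, since odd rounds carry the empty word. Its savings are $e_k=U_k(\tau)$. Let $k$ be so large that $\tau\in T_{\lfloor\log_2k\rfloor}$. There are three cases.

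If $q_k>\tau$, then $u_kh_k-e_k\le0$. If $q_k=\tau$, then $h_k-e_k=g_{|\tau|+1}$.

If $q_k<\tau$, let $\mu$ be the longest common prefix of $q_k$ and $\tau$. Then $\mu\ne\tau$ and $d_k\ge|\mu|$. The prefix $\nu$ of $\tau$ of length $|\mu|+1$ satisfies $q_k<\nu\le\tau$. So (5) gives
$$h_k-e_k\le g_{d_k+1}-g_{|\mu|+1}+\lambda^k\le\lambda^k.$$

Hence $\Phi(u)\le g_{|\tau|+1}$. Since $T$ contains arbitrarily long words, (4) completes the proof. □

The next lemma is the heart of the construction.

**Lemma 5.3.** *If $u$ is feasible and $\Phi(u)\le0$, then $u'$ computes an infinite branch of $T$.*

*Proof.* Let $I$ be the set of words $\sigma$ such that $u_k=1$ in infinitely many rounds labelled $\sigma$. It contains the empty word. Define the deficit $\Delta_k(\sigma)=U_k(\sigma)-e_k$. Then
$$\Delta_{k+1}(\sigma)=\lambda\big(\Delta_k(\sigma)+\mathbf 1[q_k\le\sigma]-u_k\big).\tag{6}$$

*Step 1. If $\sigma\in I$, then $\limsup_k\Delta_k(\sigma)\le0$.*

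Let $n=|\sigma|$, $0<\eta\le\lambda$, and $\varepsilon=\eta g_n/2$. Consider only rounds so late that $u_kh_k-e_k\le\varepsilon$. Suppose $\Delta_k(\sigma)>\varepsilon$. If $q_k\ge\sigma$, then $h_k-e_k\ge\Delta_k(\sigma)>\varepsilon$, so $u_k=0$. By (6), whatever the label, $\Delta_{k+1}(\sigma)\ge\lambda\Delta_k(\sigma)$. If $q_k=\sigma$, we also get $\Delta_{k+1}(\sigma)\ge\lambda$.

Now suppose $\Delta_k(\sigma)\ge\eta$ in one late round. By (L1), the first round $l\ge k$ with label $\sigma$ has $l<k+p_n$. The deficit stays at least $\eta g_n>\varepsilon$ through round $l$. Hence $u_l=0$ and $\Delta_{l+1}(\sigma)\ge\lambda\ge\eta$.

Repeating the argument shows that every later round labelled $\sigma$ is declined, contrary to $\sigma\in I$. As $\eta$ was arbitrary, Step 1 follows.

*Step 2. The set $I$ is downward closed under $\le$, and is computable from $u'$.*

Let $\sigma_n$ be the largest word of length at most $n$ in $I$. There are finitely many larger words of length at most $n$, and each is accepted only finitely often. By (L2), for all large $i$,
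$$u_i\le\mathbf 1[q_i\le\sigma_n]+\mathbf 1[p_n\text{ divides }i].$$
Thus, for fixed $n$ and $k\to\infty$,
$$-\Delta_k(\sigma_n)\le\sum_{1\le i<k,\ p_n\mid i}\lambda^{k-i}+o(1).\tag{7}$$
The sum is at most $\lambda/(1-g_n)$. Take $n$ so large that this is less than $1$. If $q_k\le\sigma_n$ and $u_k=0$, then (6) and (7) give
$$\Delta_{k+1}(\sigma_n)\ge\lambda\Big(1-\frac{\lambda}{1-g_n}\Big)-o(1).$$
By Step 1, this happens only finitely often. So, for each large $n$,
$$u_k=1\quad\text{for all large }k\text{ with }q_k\le\sigma_n.\tag{8}$$

Every word of $I$ is at most $\sigma_n$ for large $n$. Hence $I$ is downward closed. Moreover, for every word $\sigma$, the decisions $u_k$ in the rounds labelled $\sigma$ converge to $\mathbf 1[\sigma\in I]$. By (F1), $u'$ computes $I$.

*Step 3. The largest words of each length in $I$ form a branch of $T$.*

Fix $m$. Take any $n$ large enough that (8) holds and
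$$\varepsilon_n:=\frac{\lambda^{p_n/2}}{1-g_n}<g_m .$$
Let $k\to\infty$ through the residue class of rounds labelled $\sigma_n$ given by (L3). For these rounds the sum in (7) is at most $\varepsilon_n$, and eventually $u_k=1$ by (8). Since $\Phi(u)\le0$,
$$g_{d_k+1}=(h_k-e_k)-\Delta_k(\sigma_n)\le\varepsilon_n+o(1).$$
Hence $d_k\ge m$ for all large $k$ in this class. Along the class, $\lfloor\log_2k\rfloor$ takes every sufficiently large value. Therefore $|\sigma_n|\ge m$, and the prefix $\zeta_m$ of $\sigma_n$ of length $m$ lies in $T$.

By Step 2, $\zeta_m\in I$. A larger word of length $m$ would exceed $\sigma_n$, and so is not in $I$. Thus $\zeta_m$ is the largest word of length $m$ in $I$. In particular, it does not depend on $n$, and it can be computed from $I$. Since $\zeta_m$ and $\zeta_{m+1}$ are both prefixes of $\sigma_n$ for large $n$, these words form a branch of $T$. □

**Theorem 5.4.** *For every oracle $Z$ and rational $\rho>0$, the $Z$-computable problem $P_\rho^Z$ has width two, at most two decisions per state, costs in $\{-1,0,1\}$, and $R(K)\le\rho K$ for all $K$. It has average optimal solutions, and every one of them satisfies $x'\gg Z''$. None is the componentwise limit of a $Z$-computable sequence.*

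*Proof.* Existence is Theorem 4.6(a). If $x\in X^*$, then $A(x)\le0$ by Lemma 5.2, so its shortfall is nonpositive by (4). Lemmas 5.1 and 5.3 give $x'\gg Z''$.

If $x$ were the limit of a $Z$-computable sequence, then $Z'$ would compute $x$, and $Z''$ would compute $x'$. This would give $Z''\gg Z''$, contrary to (F2). □

Write $P_\rho=P_\rho^\emptyset$. Theorems 4.6(a) and 5.4 match exactly, so this one problem is as hard as all computable problems of bounded width together.

**Corollary 5.5.** *For an oracle $E$, the following are equivalent:*

*(a) $E$ computes an average optimal solution of every computable problem of bounded width;*

*(b) $E$ computes an average optimal solution of $P_\rho$;*

*(c) $E'\gg\emptyset''$.*

*Proof.* Clearly (a) implies (b). Theorem 5.4 shows that (b) implies (c), and Theorem 4.6(a) shows that (c) implies (a). □

**Corollary 5.6.** *(a) The class of problems of width two with $R(K)\le\rho K$ has no 1-limit scheme, effective or not.*

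*(b) Let $F$ be the set of strategies of $P_\rho$ all of whose initial segments pass a given computable test. If $F\neq\emptyset$, then $F\not\subseteq X^*$.*

*(c) The successive outputs of an algorithm using fair random bits converge to an average optimal solution of $P_\rho$ with probability zero.*

*Proof.* For (a), apply Theorem 5.4 with the oracle $Z$ of Lemma 2.2(b).

For (b), take for each $N$ the lexicographically least feasible $N$-period sequence all of whose initial segments pass. By König's lemma, these sequences converge to the least element of $F$. By Theorem 5.4, that element is not optimal.

For (c), we use two known facts about almost every bit sequence $G$, where $\oplus$ denotes the join of two oracles. First, $G\oplus\emptyset''$ computes $G''$ (Kautz [1991]). Second, $G\oplus\emptyset''\gg\emptyset''$ is false (Jockusch and Soare [1972], relativized). If the outputs converge to $x\in X^*$, then $G'$ computes $x$, so $G''\gg\emptyset''$ by Theorem 5.4. By the two facts, this event is null. □

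**Remark 5.7.** Every investment lowers the total cost at the end of its round. So $P_\rho$ has a unique efficient solution, which invests in every round. The uniqueness hypothesis under which the forward algorithm of Schochetman and Smith [1998] stops is therefore satisfied. The solution it finds is computable, and hence is not average optimal.

## 6. Problems without Reachability or without Bounded Width

We now show that neither hypothesis of Theorem 4.6(b) can be dropped. The first argument is a standard use of Baire category.

**Proposition 6.1.** *The class of all problems of width two has no 2-limit scheme.*

*Proof.* For a sequence $a=(a_1,a_2,\dots)$ of natural numbers, define a problem $Q(a)$ as follows. The first decision $b\in\{0,1\}$ costs nothing and selects a state that is never left. In periods $i!<j\le(i+1)!$, state $b$ costs $2^{-a_i}$ if $a_i\not\equiv b\pmod2$, and $0$ otherwise.

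Each block asymptotically dominates its past, so the average cost of $b$ is the limsup of its per-period block costs. Hence, if $\ell=\liminf_i a_i$ is finite, the unique optimal first decision is $\ell\bmod2$.

Suppose there is a 2-limit scheme, and put $\Gamma_n(a)=\lim_{n'}x_1^{n,n'}(Q(a))$. Each $\Gamma_n$ is a pointwise limit of continuous functions of $a$. By Baire's theorem, its restriction to any non-empty closed set is continuous at a comeager set of points of that set (Kechris [1995]).

For a finite sequence $\sigma$, let $L(\sigma,\ell)$ be the closed set of sequences that begin with $\sigma$ and have all later terms at least $\ell$. The sequences with liminf $\ell$ are comeager in it. So one of them, say $a$, is a continuity point of the restriction of every $\Gamma_n$.

Choose $n_\ell\ge\ell$ with $\Gamma_{n_\ell}(a)=\ell\bmod2$. By continuity, $a$ has a prefix $\tilde\sigma$, longer than $\sigma$, such that $\Gamma_{n_\ell}=\ell\bmod2$ throughout $L(\tilde\sigma,\ell)$.

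Start with the empty sequence and $\ell=0$, and repeat with $(\tilde\sigma,\ell+1)$ in place of $(\sigma,\ell)$. The prefixes converge to a sequence $a^\infty$ with $\Gamma_{n_\ell}(a^\infty)=\ell\bmod2$ for every $\ell$. So the outer limit does not exist for $Q(a^\infty)$, a contradiction. □

With unbounded width, the states can store a branch directly. We use Kleene's theorem that, for every $Z$, some $Z$-computable tree $V$ of finite sequences of natural numbers has infinite branches, none of them hyperarithmetic in $Z$ (see Rogers [1967]). In particular, no $Z^{(k)}$ computes a branch.

**Proposition 6.2.** *For every $Z$ there is a $Z$-computable problem with $R(K)\le3K$ and $X^*\ne\emptyset$ such that no $Z^{(k)}$ computes an element of $X^*$.*

*Proof.* Write a binary word as $\tau=0^{n_1}1\cdots0^{n_l}1\,0^{n}$, with $l\ge0$. Put $\gamma(\tau)=1/(l+1)$ if $(n_1,\dots,n_l)\in V$, and $\gamma(\tau)=1$ otherwise.

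The first period costs nothing. For $k\ge0$, the states at time $2^k$ are the binary words $\sigma$ of length $k$. In period $2^k+1$ we choose any word $\tau$ of length $k+1$. The state is then $(\sigma,\tau)$ until it becomes $\tau$ at time $2^{k+1}$. Each period of this block costs $\gamma(\tau)$ if $\tau$ extends $\sigma$, and $1$ otherwise. If $2^k<K\le2^{k+1}$, all states at time $2^{k+2}$ are reachable from every state at time $K$. So $R(K)\le3K$.

Costs are nonnegative, and spelling out a branch of $V$ gives average cost $0$. Conversely, if $A(x)=0$, the per-period block costs of $x$ tend to $0$. Then eventually each chosen word extends its predecessor and codes a node of $V$, and the lengths of these nodes tend to infinity. So $x$ computes a branch of $V$. □

**Theorem 6.3.** *For both effective and arbitrary schemes, the least number of limits is:*

*(a) zero for the class with $R(K)=o(K)$;*

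*(b) two for the class of bounded width with all $R(K)$ finite, and also for its subclass of width two with $R(K)\le\rho K$, for any $\rho>0$;*

*(c) three for the class of bounded width, and also for its subclass of width two.*

*The class with $R(K)\le3K$ and $X^*\ne\emptyset$ has no $k$-limit scheme for any $k$.*

*Proof.* The upper bounds are Proposition 3.1 and Theorem 4.6. The lower bounds are Corollary 5.6(a), Proposition 6.1, and Proposition 6.2 combined with Lemma 2.2(b). □

## 7. Application to Equipment Replacement

In the replacement model of Schochetman and Smith [1998], one machine is in service at a time. In period $j$ it may be kept, if its physical life allows, or replaced by one of $m_j\ge0$ new types. We assume bounded rational costs and a feasible decision in every state. Their theory applies when physical lives are bounded. Our results show how far that assumption can be relaxed.

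**Theorem 7.1.** *(a) The replacement problems in which the longest physical life offered in period $j$ is $o(j)$ have an effective 0-limit scheme.*

*(b) For every $\rho>0$ there is a computable replacement problem that has average optimal schedules, none of which is the limit of a computable sequence. In it, replacement is possible only in prescribed periods, at most two types are offered at a time, lives offered in period $j$ are at most $\rho j+1$, and all costs lie in $\{0,1,2\}$.*

*Proof.* For (a), every machine acquired by time $K$ has been retired by some time $L=K+o(K)$. So any state at time $L$ holds a machine bought after time $K$. From any state at time $K$, we can continue feasibly to that purchase date, buy the same machine, and keep it. Thus $R(K)=o(K)$, and Proposition 3.1 applies.

For (b), we may take $\rho$ rational and use the rounds of $P_\rho$. The initial machine lasts through period $N_1$ and costs $1$ per period. Replacement is offered only in the periods $j=N_k+1$, with one type for each admissible value of $u_k$. Each type has life $N_{k+1}-N_k\le\rho j+1$, with zero price and zero salvage value. Its operating costs are the corresponding costs in $P_\rho$, increased by $1$.

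Feasible schedules then correspond computably to strategies of $P_\rho$, with all average costs increased by $1$. Apply Theorem 5.4. □

### REFERENCES

1. Bean, J. C. and R. L. Smith, *Conditions for the Existence of Planning Horizons*, Mathematics of Operations Research **9** (1984), 391–401.
2. Ben-Artzi, J., Hansen, A. C., Nevanlinna, O., and M. Seidel, *Can Everything Be Computed? On the Solvability Complexity Index and Towers of Algorithms*, arXiv:1508.03280 (2015).
3. Bès, C. and S. Sethi, *Concepts of Forecast and Decision Horizons: Applications to Dynamic Stochastic Optimization Problems*, Mathematics of Operations Research **13** (1988), 295–310.
4. Brattka, V., Gherardi, G., and A. Marcone, *The Bolzano–Weierstrass Theorem Is the Jump of Weak Kőnig's Lemma*, Annals of Pure and Applied Logic **163** (2012), 623–655.
5. Gayral, L. and M. Hoyrup, *Computable Ergodic Optimisation*, arXiv:2607.11404 (2026).
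6. Hansen, A. C., *On the Solvability Complexity Index, the n-Pseudospectrum and Approximations of Spectra of Operators*, Journal of the American Mathematical Society **24** (2011), 81–124.
7. Jockusch, C. G. and R. I. Soare, *$\Pi^0_1$ Classes and Degrees of Theories*, Transactions of the American Mathematical Society **173** (1972), 33–56.
8. Jockusch, C. G. and F. Stephan, *A Cohesive Set Which Is Not High*, Mathematical Logic Quarterly **39** (1993), 515–530.
9. Kautz, S. M., *Degrees of Random Sets*, Ph.D. thesis, Cornell University, 1991.
10. Kechris, A. S., *Classical Descriptive Set Theory*, Springer, New York, 1995.
11. Lortz, T. D., Dolinskaya, I. S., Ghate, A., and R. L. Smith, *Solvability in Infinite Horizon Optimization*, Operations Research Letters **43** (2015), 498–503.
12. Rogers, H., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
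13. Ryan, S. M., Bean, J. C., and R. L. Smith, *A Tie-Breaking Rule for Discrete Infinite Horizon Optimization*, Operations Research **40** (1992), S117–S126.
14. Schochetman, I. E. and R. L. Smith, *Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization*, Mathematics of Operations Research **23** (1998), 416–432.
15. Schochetman, I. E. and R. L. Smith, *Optimality Criteria for Deterministic Discrete-Time Infinite Horizon Optimization*, International Journal of Mathematics and Mathematical Sciences (2005), 57–80.
16. Soare, R. I., *Turing Computability: Theory and Applications*, Springer, Berlin, 2016.
17. Wachs, A. O., Schochetman, I. E., and R. L. Smith, *Average Optimality in Nonhomogeneous Infinite Horizon Markov Decision Processes*, Mathematics of Operations Research **36** (2011), 147–164.
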